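# One Hidden Bit: A Threshold and a Lower Bound for Programming by Demonstration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen (1998) showed that straight-line programs are easy to learn from complete traces, and as hard to learn as DNF once two bits of each intermediate value are hidden. We settle the case of one hidden bit. Programs are polynomially predictable even if an adversary chooses the bit, and more generally even if each value is revealed only as one of two arbitrary candidates. So if DNF is hard to predict, the threshold lies exactly between one hidden bit and two. We also show that one hidden bit has a price. For programs of length $n$ over two operators, $O(n)$ examples suffice given either complete traces or unlimited time. Assuming that learning parity with noise is hard in dimension $d$ at noise rate $d^{-\gamma}$, a polynomial-time learner needs $\Omega((n/\log n)^{1+\gamma})$ examples when just the last bit of each value is hidden. For this way of hiding, $O(n^2\log n)$ examples suffice, so the exponent is exactly two if the assumption holds for every $\gamma<1$.

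**Keywords:** computational learning theory, programming by demonstration, partial traces, learning parity with noise

## 1. Introduction

A system that learns a procedure by watching a user seldom sees everything that the procedure depends on. Cohen (1998) gave a simple model of this situation. The target is a sequence of operators from a known set. The learner may ask for the intermediate values computed on an input, but an adversary first erases up to $k$ bits of each value. Afterwards the learner must predict the outputs on new inputs, for which no trace is supplied.

Cohen proved that the problem is tractable for $k=0$, and as hard as learning DNF for $k=2$. DNF has since been shown hard under cryptographic assumptions (Daniely & Vardi, 2021, Vardi, 2026). To our knowledge, the case $k=1$ has remained open. In this paper we use it to determine how far each of Cohen's two results can be extended.

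Our main result is that the hardness result cannot be extended to $k=1$. We give a polynomial-time learner that works for every operator set and every adversary. It needs only that each intermediate value be narrowed to two candidates, and the false candidate may be any string at all. Three candidates already make the problem as hard as DNF.

The closest earlier algorithms learn branching programs with two states per level (Ergün et al., 1995, Bshouty et al., 1998). Their ideas suffice when the hidden bit is in a fixed position, because the learner can then predict the visible part of a new trace. When an adversary chooses the candidates, the trace of a new input cannot be predicted, and the predictor has no two-state program to evaluate. Overcoming this is the main work of the paper.

We also show that the positive result for complete traces does not extend intact. That learner outputs a program and uses linearly many examples. With one hidden bit, outputting a program is impossible in polynomial time unless RP=NP. Moreover, if learning parity with noise (LPN) is hard at noise rate $d^{-\gamma}$ for every $\gamma<1$, then a polynomial-time learner needs $n^{2-o(1)}$ examples, however it represents its hypothesis. This bound is tight when the hidden bit is always the last one. For the general adversary our upper bound is cubic, and we do not close that gap.

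Section 2 gives definitions. Section 3 presents the learning algorithm, and Section 4 the lower bound. Section 5 states the resulting threshold and discusses some related work.

## 2. Preliminaries

We follow Cohen (1998). An *operator set* $\langle O,P\rangle$ consists of operators from $\{0,1\}^{n_I}$ to itself and predicates from $\{0,1\}^{n_I}$ to $\{0,1\}$. The learner has an oracle for each of these functions. A *program of length $n$* is a sequence $a_1,\dots,a_n\in O$ followed by a predicate $a_{n+1}\in P$. On input $x$ it computes
$$v_0=x,\qquad v_j=a_j(v_{j-1})\quad(1\le j\le n+1).$$
We call $v_j$ the value at *level* $j$, and $v_{n+1}$ the *label* of $x$. Throughout, $m=n|O|+|P|$.

We consider three trace oracles, each of which may be called on any input.

- PTRACE$_k$ returns $v_1,\dots,v_n$ with at most $k$ bits of each replaced by "?".
- LTRACE is the special case of PTRACE$_1$ that always hides the last bit.
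- CTRACE$_w$ returns sets $G_1,\dots,G_n$ with $v_j\in G_j$ and $|G_j|\le w$.

The answers may depend arbitrarily on the target and on earlier calls. An algorithm for CTRACE$_2$ also works for PTRACE$_1$, and a lower bound for LTRACE holds for both. One call reveals $n$, so we take $n$ to be known.

Programs are *uniformly predictable* from examples and a trace oracle if a single algorithm does the following for every operator set, target and input distribution. Given random labeled examples, it outputs with probability at least $1-\delta$ a hypothesis of error at most $\epsilon$. Both the algorithm and the hypothesis run in time polynomial in $m$, $n_I$, $1/\epsilon$ and $1/\delta$. The hypothesis may call the operators and predicates, but not the trace oracle. If the hypothesis is always a program over $\langle O,P\rangle$, programs are *uniformly pac-learnable*.

Our algorithms are on-line. They predict one label at a time, and they request a trace and change their hypothesis only after a mistake. A bound of $B$ mistakes gives a predictor by a standard conversion (Angluin, 1988): output the first hypothesis that is correct on $T=\lceil\epsilon^{-1}\ln((B+1)/\delta)\rceil$ consecutive fresh examples. This uses at most $(B+1)T$ examples.

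Our negative results use the following *register construction*, which abstracts the proof of Cohen's Theorem 7. Suppose we are given polynomial-time rules $\tau_j(\eta,z,b)$, for $1\le j\le n$, that update a register $z\in\{0,\dots,w-1\}$ using an instance $\eta$ and a bit $b$. A value encodes a triple $(\eta,j,z)$ with $0\le j\le n+1$, and $z$ occupies its last $\lceil\log_2w\rceil$ bits. There are two operators:
$$o_b(\eta,j,z)=\begin{cases}(\eta,\,j+1,\,\tau_{j+1}(\eta,z,b))&\text{if }j<n,\\ (\eta,\,n+1,\,z)&\text{otherwise.}\end{cases}$$
The single predicate accepts when $j=n$ and $z=1$. Strings that encode no triple are left unchanged and rejected. The instance $\eta$ is presented as $(\eta,0,0)$, and we identify a program with its string of bits $b$.

Among programs of length $n$, only the register depends on the program. Hence CTRACE$_w$ and PTRACE$_{\lceil\log_2w\rceil}$ can be simulated without knowing the target. When $w=2$, so can LTRACE.

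## 3. Predictability with one hidden bit

We first note that the hypothesis cannot be a program. The argument adapts Cohen's Theorem 1.

**THEOREM 1** *Unless RP=NP, programs are not uniformly pac-learnable from examples and LTRACE, even with two operators and one predicate.*

**Proof:** Take a CNF formula with $n$ variables and $r$ clauses, and use the register construction with $w=2$. An instance is a clause. The rule $\tau_j$ sets $z=1$ if giving variable $j$ the value $b$ satisfies the clause, and otherwise leaves $z$ alone. A program accepts all $r$ clauses exactly when it has length $n$ and is a satisfying assignment.

Run the learner on uniformly random clauses, all labeled positive, with $\epsilon=1/(2r)$ and $\delta=1/2$. If the formula is satisfiable, this is a legal learning problem. With probability at least $1/2$ the output is then a satisfying assignment, which we can check. ■

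If other hypotheses are allowed, the answer changes.

**THEOREM 2** *There is a deterministic on-line learner that, given CTRACE$_2$, makes at most $m(m+1)^2/2$ mistakes and spends time polynomial in $m$ and $n_I$ on each example. Hence programs are uniformly predictable from examples and CTRACE$_2$, and from examples and PTRACE$_1$.*

The proof takes up the rest of this section. A small example shows the difficulty. Suppose the current value is known to be $s$ or $s'$. Both operators send $s$ to $u$, while $o_0$ sends $s'$ to $r_0$ and $o_1$ sends it to $r_1$. When the value is $s$, the adversary may display either $\{u,r_0\}$ or $\{u,r_1\}$. Neither display identifies the operator or the value. On a new input the predictor faces three possible values, and this number can keep growing.

The learner will therefore not try to list all possible values. It guesses values that ought to appear in the trace, and it uses linear algebra to reason about them. We will show that a guess missing from the trace always teaches it something.

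### 3.1. The ledger

A *choice* is a pair $(j,a)$, where $1\le j\le n+1$ and $a$ is a function that may be used at step $j$. There are $m$ choices. Let $a_1^*,\dots,a_{n+1}^*$ be the target, and let $y^*\in\mathbb F_2^m$ be the indicator vector of its choices. All arithmetic on bits is in $\mathbb F_2$.

A *premise* is a set of one or two choices. It is *true* if the target makes all of them. We identify a choice with the premise containing only that choice.

The learner's state is a *ledger*, which assigns to each premise $\beta$ a possibly empty affine subspace $A_\beta\subseteq\mathbb F_2^m$. Initially $A_\beta=\mathbb F_2^m$. The ledger will always be *sound*:
$$\text{if }\beta\text{ is true, then }y^*\in A_\beta .$$

A *refinement* strictly shrinks one $A_\beta$ while preserving soundness, either by imposing an affine equation or by making the space empty. There are $m(m+1)/2$ premises, and each can be refined at most $m+1$ times. So it suffices to find one refinement after each mistake.

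A choice $\alpha$ is *live* if $A_\alpha\ne\emptyset$. A choice $(l,c)$ is *$\beta$-allowed* if it is live and some $y\in A_\beta$ has $y_{l,c}=1$. By soundness, the target's choices are live, and they are $\beta$-allowed for every true $\beta$.

### 3.2. The prediction rule

On input $x$ the learner runs stages $j=1,\dots,n+1$. In stage $j$ it makes two *guesses* for each live choice $(j,a)$: a value $f(j,a)$ at level $j-1$, and its image
$$t(j,a)=a(f(j,a))$$
at level $j$. The *reference value* $u_j$ is $t(j,a)$ for the first live $(j,a)$, and $u_0=x$. The predicted label is $u_{n+1}$.

It remains to define $f$. Fix a stage $j$. For $l<j$, let $D_l$ consist of $u_l$ and all guesses at level $l$ made *before* stage $j$. If some $D_l$ has more than two elements, the learner gives up and predicts 0. Otherwise it computes the following objects.

*Linear forms.* For a value $v$ at level $l<j$, put $[v]=0$ if $v=u_l$ and $[v]=1$ otherwise. For $0\le i<j$, define
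$$\lambda_i(y)=\sum_{\substack{(l,c)\text{ live}\\ i<l<j}}\bigl([f(l,c)]+[t(l,c)]\bigr)\,y_{l,c}.$$

*Lists.* For each premise $\beta$, put $R^\beta_0=\{x\}$. For $0<l<j$, put $R_l^\beta=D_l$ if $|D_l|=2$. If $|D_l|=1$, put
$$R_l^\beta=\{u_l\}\cup\{c(v): v\in R_{l-1}^\beta,\ (l,c)\text{ is }\beta\text{-allowed}\},$$
provided that $R_{l-1}^\beta$ is defined and this set has at most two elements. Otherwise $R_l^\beta$ is undefined.

Now let $\alpha=(j,a)$ be live. Consider a live choice $(i,b)$ with $i<j$, and write $\beta=\{\alpha,(i,b)\}$.

- Call $(i,b)$ *safe* if $R^\beta_{i-1}$ is defined and $b$ is injective on it.
- Call $(i,b)$ *decisive* if it is not safe, $A_\beta\neq\emptyset$, and $\lambda_i$ is constant on $A_\beta$.

The guess $f(\alpha)$ is made by the following rule.

1. If $R^\alpha_{j-1}$ is undefined or is a singleton, let $f(\alpha)=u_{j-1}$.
2. Otherwise let $f(\alpha)$ be the element of $R^\alpha_{j-1}$ with $[f(\alpha)]=\theta$, where the bit $\theta$ is found as follows.
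   - If there is a decisive choice, select one, $(i,b)$, with $i$ as large as possible. Let $\theta$ be the constant value of $[t(i,b)]+\lambda_i$ on $A_{\{\alpha,(i,b)\}}$.
   - If there is none, pick a point $\hat y\in A_\alpha$ and let $\theta=\lambda_0(\hat y)$.

Rule 1 always applies in stage 1, so $D_0=\{x\}$ in every stage. Each test requires only Gaussian elimination and calls to the operators and predicates, so prediction takes polynomial time.

### 3.3. Every mistake yields a refinement

Suppose the prediction is wrong. Obtain $G_1,\dots,G_n$ from the oracle, and put $G_0=\{x\}$ and $G_{n+1}=\{v_{n+1}\}$. Some guess lies outside the set $G_l$ of its level, since either $u_{n+1}$ is wrong or the learner gave up on finding three values at one level.

Let $j$ be the first stage that made such a guess, and let $\alpha=(j,a)$ be the choice for which it was made. From now on $D_l$, $R_l^\beta$ and $\lambda_i$ refer to this stage. We record four facts.

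**(F1)** *$D_l\subseteq G_l$ for all $l<j$.* This holds by the choice of $j$. In particular, $|D_l|=2$ implies $D_l=G_l$.

**(F2)** *If $\alpha$ is true, then $v_{j-1}\ne f(\alpha)$.* Otherwise the two guesses for $\alpha$ would be $v_{j-1}\in G_{j-1}$ and $v_j\in G_j$.

**(F3)** *If $\beta$ is true and $R_l^\beta$ is defined, then $D_l\cup\{v_l\}\subseteq R_l^\beta$.* This is clear for $l=0$, and follows from (F1) when $|D_l|=2$. When $|D_l|=1$ it follows by induction on $l$, because the target's choice is $\beta$-allowed.

Say that the target *merges* at a step $l<j$ if $v_{l-1}\ne f(l,a_l^*)$ but $v_l=t(l,a_l^*)$.

**(F4)** *If the target merges at none of the steps $i+1,\dots,j-1$, then $[v_{j-1}]=[v_i]+\lambda_i(y^*)$.*

To see this, take one of these steps $l$, and write $f$ and $t$ for the guesses for $(l,a_l^*)$. Since there is no merge, $v_{l-1}=f$ if and only if $v_l=t$. The map $[\cdot]$ is injective on each of $G_{l-1}$ and $G_l$, as each has at most two elements and contains its reference value. Hence $[v_{l-1}]+[f]=[v_l]+[t]$. Summing over $l$ gives (F4).

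The next lemma handles levels at which only one value has been guessed. If a premise forces the computation away from that value, then the learner can either reconstruct the other candidate or refine the ledger.

**LEMMA 1** *Let $A_\beta\ne\emptyset$, $l<j$ and $|D_l|=1$. Suppose that if $\beta$ is true, then $v_l\neq u_l$. Then either $R_l^\beta=G_l$ and $|G_l|=2$, or a refinement can be found in polynomial time.*

**Proof:** If $D_{h-1}$ and $D_h$ are both singletons, then every live choice at step $h$ has guesses $u_{h-1}$ and $u_h$. So $v_{h-1}=u_{h-1}$ implies $v_h=u_h$. If all of $D_0,\dots,D_l$ are singletons, it follows that $v_l=u_l$. Then $\beta$ is false, and we make $A_\beta$ empty.

Otherwise let $g<l$ be the last level below $l$ with $|D_g|=2$. If $\beta$ is true, the same observation shows that $v_h\ne u_h$ for all $g<h\le l$.

For $h$ in this range, call $(h,c)$ *good* if $|G_h|=2$ and $c$ maps $G_{h-1}$ onto $G_h$. If $\beta$ is true, then $a_h^*$ maps $f(h,a_h^*)\in G_{h-1}$ to $u_h$, and maps $v_{h-1}\in G_{h-1}$ to $v_h\ne u_h$. The target's choice is then both good and $\beta$-allowed.

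Therefore, if some step in the range has no $\beta$-allowed choice, we may make $A_\beta$ empty. If some $\beta$-allowed $(h,c)$ in the range is not good, we may impose $y_{h,c}=0$ on $A_\beta$. Each of these is a refinement.

If neither applies, every step in the range has a $\beta$-allowed choice, and all such choices are good. Starting from $R_g^\beta=G_g$, induction gives $R_h^\beta=G_h$ and $|G_h|=2$ for $g<h\le l$. ■

We now consider the two ways in which $f(\alpha)$ may have been guessed.

**Case 1.** Rule 1 was used. Then $|D_{j-1}|=1$ and $f(\alpha)=u_{j-1}$. By (F2), Lemma 1 applies with $\beta=\alpha$ and $l=j-1$. Its first alternative is excluded, because $R_{j-1}^\alpha$ is not a two-element set. So we obtain a refinement.

**Case 2.** Rule 2 was used. By (F2) and (F3),
$$\text{if }\alpha\text{ is true, then }[v_{j-1}]=\theta+1.\tag{1}$$
Let $i^*$ be the step of the selected decisive choice, or 0 if there was none. Let $C_i$ be the statement

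> if $\alpha$ is true, the target merges at none of the steps $i+1,\dots,j-1$.

The statement $C_{j-1}$ is vacuous. We show that for $i>i^*$, given $C_i$, either we can find a refinement or $C_{i-1}$ holds.

Consider each live $(i,b)$ such that $b$ is not injective on $G_{i-1}$, and let $\beta=\{\alpha,(i,b)\}$. Since $f(i,b)\in G_{i-1}$, the function $b$ sends all of $G_{i-1}$ to $t(i,b)$. So if $\beta$ is true, then $v_i=t(i,b)$, and by $C_i$, (F4) and (1) the vector $y^*$ satisfies
$$[t(i,b)]+\lambda_i(y)=\theta+1.\tag{2}$$
If for some such $b$ this equation fails at a point of $A_\beta$, imposing it is a refinement.

Suppose this happens for no $b$. Assume, for a contradiction, that $\alpha$ is true and the target merges at step $i$. Then $b=a_i^*$ is not injective on $G_{i-1}$, so (2) holds throughout $A_\beta$ and $\lambda_i$ is constant there. Also $A_\beta\ne\emptyset$, because $\beta$ is true. Since $i>i^*$, the choice $(i,b)$ is not decisive, so it must be safe. Thus $b$ is injective on $R^\beta_{i-1}$. But by (F3) this list contains both $v_{i-1}$ and $f(i,b)$, which contradicts the merge. Hence $C_{i-1}$ holds.

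Running through $i=j-1,\dots,i^*+1$, we either find a refinement or establish $C_{i^*}$. Assume the latter.

If $i^*=0$, then (F4) and (1) show that $\lambda_0(y^*)=\theta+1$ if $\alpha$ is true. Imposing this equation on $A_\alpha$ is sound, and it removes $\hat y$.

If $i^*>0$, let $(i,b)$ be the selected choice and let $\beta=\{\alpha,(i,b)\}$. If $\beta$ is true, then soundness gives $[t(i,b)]+\lambda_i(y^*)=\theta$, whereas (F4) and (1) give $[v_i]+\lambda_i(y^*)=\theta+1$. Therefore
$$\text{if }\beta\text{ is true, then }v_i\ne t(i,b),\text{ and hence }v_{i-1}\ne f(i,b).\tag{3}$$

If $|D_{i-1}|=2$, then $R^\beta_{i-1}=G_{i-1}$. If $|D_{i-1}|=1$, then $f(i,b)=u_{i-1}$, so by (3) and Lemma 1 we either find a refinement or again have $R_{i-1}^\beta=G_{i-1}$. A decisive choice is not safe, so $b$ is not injective on $G_{i-1}$ and sends all of it to $t(i,b)$. If $\beta$ were true, this would give $v_i=t(i,b)$, contrary to (3). So $\beta$ is false, and making the nonempty space $A_\beta$ empty is a refinement.

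In every case the refinement is located by polynomial-time tests on the ledger, the guesses and the sets $G_l$. The target enters only in the proof that the refinement is sound. This proves Theorem 2. ■

## 4. The cost of one hidden bit

In this section there are two operators and one predicate, and $\epsilon=\delta=1/4$. There are only $2^n$ programs of length $n$, so it suffices to find one that is consistent with $O(n)$ random examples. This can be done by exhaustive search. With complete traces it can be done in polynomial time (Cohen, 1998, Theorem 6).

Gaps between the sample sizes needed by efficient and inefficient learners are known for other problems (Decatur et al., 1999, Daniely et al., 2013). We show that hiding one bit creates such a gap.

### 4.1. A representation-independent lower bound

Let $\mu=\mu(d)$ be a rational number computable in time polynomial in $d$, with $1/d\le\mu\le1/4$ for large $d$. An *LPN sample* for a secret $s\in\mathbb F_2^d$ is a pair $(r,\langle r,s\rangle+\xi)$, where $r\in\mathbb F_2^d$ is uniform and $\xi$ is an independent bit equal to 1 with probability $\mu$.

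The assumption LPN$(\mu)$ states that, for uniform $s$, no probabilistic polynomial-time algorithm distinguishes polynomially many independent samples from uniform pairs with non-negligible advantage. Noise rates of order $d^{-1/2}$ underlie the cryptosystem of Alekhnovich (2003). Lower rates give stronger assumptions; rates down to $(\log^2d)/d$ are studied by Brakerski et al. (2019).

**THEOREM 3** *Assume LPN$(\mu)$, and put $L=\lceil2\log_2d\rceil$, $q=\lfloor1/(4\mu)\rfloor$ and $n=2dL$. There are polynomial-time computable operator sets, each with two operators, one predicate and $n_I=O(n)$, for which the following holds. Every polynomial-time learner that uses at most $dq/4$ examples fails, for all large $d$, to predict programs of length $n$ with $\epsilon=\delta=1/4$. This holds however often it calls LTRACE.*

For $\mu=\Theta(d^{-\gamma})$ with $0<\gamma<1$, the bound is $\Omega((n/\log n)^{1+\gamma})$. For $\mu=\Theta((\log^2d)/d)$, it is $\Omega(n^2/\log^4n)$.

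The target is deterministic, so any noise must be stored in the program itself. We first arrange that one stored bit controls the noise of a whole block of $q$ examples. Put
$$\rho=\frac{1-(1-\mu)^q}{1-2^{-q}}\le 2q\mu\le\frac12 .$$

**LEMMA 2** *Assume LPN$(\mu)$. Choose independently a uniform $s\in\mathbb F_2^d$ and, for $1\le i\le d$, a uniform $q\times d$ matrix $B_i$, a uniform $U_i\in\mathbb F_2^q$, and a bit $e_i$ equal to 1 with probability $\rho$. Then $(B_i,\ B_is+e_iU_i)_{i\le d}$ is computationally indistinguishable from uniform.*

**Proof:** Group $dq$ LPN samples into $d$ blocks of the form $(B,Bs+\xi)$. Multiply each block on the left by its own uniformly random invertible $q\times q$ matrix $T$.¹

Given $T$ and $\xi$, the matrix $TB$ is uniform, so it is independent of $T\xi$. The vector $T\xi$ is nonzero with probability $1-(1-\mu)^q$, and is then uniform over the nonzero vectors. This is exactly the distribution of $e_iU_i$. The same transformation takes uniform blocks to uniform blocks. ■

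The vectors $U_i$ are still too long to store, so we generate them recursively by the same method. Recursive derandomization of LPN noise was used by Ding, Jain and Komargodski (2025) to build pseudorandom functions. What matters here is that the recursion can be evaluated in one pass with a one-bit register.

**Proof of Theorem 3:** For $1\le h\le L$, choose independent $s^h$, $B_i^h$ and $e_i^h$ as in Lemma 2. Define
$$Z_i^0=0,\qquad Z_i^h=B_i^hs^h+e_i^hZ_i^{h-1}.\tag{4}$$
Let $\mathcal Z$ be the joint distribution of all the matrices and the final vectors $Z_1^L,\dots,Z_d^L$.

*The final vectors look random.* For $0\le h\le L$, define $\mathcal H_h$ like $\mathcal Z$, except that the vectors $Z_i^h$ are uniform and independent, and (4) is used only for later indices. Then $\mathcal H_L$ is uniform.

The vector $Z_i^0$ affects $Z_i^L$ only if $e_i^1=\dots=e_i^L=1$. So the statistical distance between $\mathcal Z$ and $\mathcal H_0$ is at most $d2^{-L}\le1/d$.

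Given a challenge $(B_i,Y_i)_{i\le d}$ for Lemma 2, set $B_i^h=B_i$ and $Z_i^h=Y_i$, and sample everything else. The result is distributed as $\mathcal H_h$ if the challenge is uniform, and as $\mathcal H_{h-1}$ otherwise. Choosing $h\in\{1,\dots,L\}$ at random shows that $\mathcal H_0$ and $\mathcal H_L$ are indistinguishable. Hence every polynomial-time test has advantage $o(1)$ in distinguishing $\mathcal Z$ from uniform.

*The final vectors are the labels of a program.* Use the register construction with $w=2$. An instance is $\eta=(i,c,r^1,\dots,r^L)$, where $i\le d$, $c\le q$ and each $r^h\in\mathbb F_2^d$. Thus $n_I=O(n)$. The $n$ steps form $L$ rounds of $2d$ steps each. In round $h$, for $1\le g\le d$:

- step $g$ resets $z$ to 0 if $g=i$ and $b=0$, and otherwise does nothing;
- step $d+g$ adds $b\cdot r^h_g$ to $z$.

Under the program $e^1s^1e^2s^2\cdots e^Ls^L$, round $h$ replaces $z$ by $e_i^hz+\langle r^h,s^h\rangle$.

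For each pair $(i,c)$, form the instance in which $r^h$ is row $c$ of $B_i^h$. This gives $M=dq$ distinct instances. By (4), the label of instance $(i,c)$ is coordinate $c$ of $Z_i^L$.

*A learner gives a test.* Given matrices and final vectors, build these $M$ labeled instances. Run the learner, within its time bound, on at most $M/4$ uniform draws from them, simulating LTRACE as in Section 2. Accept if its hypothesis errs on at most $M/4$ of the $M$ instances.

If the learner succeeds for this $d$, the test accepts $\mathcal Z$ with probability at least $3/4$. Under the uniform distribution, at least $3M/4$ labels are unseen fair coins, independent of the hypothesis. Acceptance requires errors on at most a third of these, which has probability $e^{-\Omega(M)}$. So a learner that succeeded for infinitely many $d$ would contradict the $o(1)$ bound above. ■

### 4.2. A matching upper bound for a fixed position

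For LTRACE, premises consisting of one choice are enough. The proof rests on the structure that makes two-state branching programs learnable: after the last reset, the state is a parity (Ergün et al., 1995, Bshouty et al., 1998).

**THEOREM 4** *For every operator set, a polynomial-time on-line learner given LTRACE can achieve a bound of $m(m+1)$ mistakes.*

**Proof:** Keep a sound ledger for single choices only. For $1\le j\le n$, let $g_j$ be $v_j$ without its last bit, and let $g_{n+1}$ be the label. The learner predicts the bits of $g_1,\dots,g_{n+1}$ in order, treating its earlier predictions as correct.

To predict a bit of $g_j$, it defines a map $\phi_{i,b}:\{0,1\}\to\{0,1\}$ for each choice with $i\le j$. If $i<j$, then $\phi_{i,b}(z)$ is the last bit of $b(g_{i-1}z)$. If $i=j$, it is the desired bit of $b(g_{i-1}z)$. For $i=1$ we use $x$ in place of $g_0z$, so the maps at step 1 are constant.

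Select a live $(i,b)$ such that $\phi_{i,b}$ is constant and $i$ is as large as possible. Every later live map has the form $z\mapsto z+\phi(0)$. So if $(i,b)$ is true and the earlier predictions are correct, the desired bit is $\ell(y^*)$, where
$$\ell(y)=\phi_{i,b}(0)+\sum_{\substack{(l,c)\text{ live}\\ i<l\le j}}\phi_{l,c}(0)\,y_{l,c}.$$
The learner predicts $\ell(\hat y)$ for some $\hat y\in A_{(i,b)}$.

After a mistake on the label, the trace and the label identify the first wrongly predicted bit and its correct value $\theta$. Imposing $\ell(y)=\theta$ on the corresponding $A_{(i,b)}$ is sound and removes $\hat y$. Each of the $m$ spaces can be refined at most $m+1$ times. ■

With two operators and one predicate, $O(n^2\log n)$ examples therefore suffice for LTRACE. If LPN$(\mu)$ holds with $\mu=\Theta(d^{-\gamma})$ for every $\gamma<1$, Theorem 3 shows that the exponent two is optimal.

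## 5. The threshold and related problems

### 5.1. Two hidden bits and three candidates

The following is Cohen's Theorem 8, in a form that counts candidates and uses two operators. We include the short proof for completeness.

**PROPOSITION 1** *If programs over two operators and one predicate are uniformly predictable from examples and CTRACE$_3$, or from examples and PTRACE$_2$, then DNF is polynomially predictable.*

**Proof:** Use the register construction with $w=3$, where $\eta$ is an assignment. Each term of the formula receives one step for every possible literal, followed by a closing step. The program has bit 1 at the literals that occur in the term.

At a literal that $\eta$ falsifies, bit 1 moves the register from 0 to 2. The closing step sends 0 to 1 and sends 2 to 0. There are no other changes. The register ends at 1 exactly when some term is satisfied. ■

Together with Theorem 2, this locates the threshold.

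**COROLLARY 1** *Suppose DNF is not polynomially predictable. Then programs are uniformly predictable from examples and PTRACE$_k$ if and only if $k\le1$. They are uniformly predictable from examples and CTRACE$_w$ if and only if $w\le2$.*

The supposition holds if there are local pseudorandom generators of every polynomial stretch (Daniely & Vardi, 2021). It also holds if learning with errors, in dimension $d$ and with the parameters of Vardi (2026), has no $2^{O(d^c)}$-time distinguisher for some $c\in(1/2,1)$.

### 5.2. Learning from chains of thought

Learning from intermediate values has recently been studied under the name of chain-of-thought supervision (Malach, 2024, Joshi et al., 2025). Joshi et al. (2026) show that, under cryptographic assumptions, autoregressive linear thresholds are hard to learn when each example carries the trace of one of two generators, selected according to the input.

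That result and Theorem 2 concern different kinds of ambiguity. In their model no single generator need explain all the traces. In ours, one program passes through the candidate sets on every example, while the remaining candidates need not come from any program.

## 6. Conclusions

We have shown that straight-line programs remain polynomially predictable when an adversary hides one bit of each intermediate value, or pairs each value with an arbitrary decoy. If DNF is hard, the two hidden bits in Cohen's hardness result are therefore the fewest possible. One hidden bit is nonetheless costly. It rules out efficiently finding a program unless RP=NP, and if LPN is hard at every noise rate $d^{-\gamma}$ with $\gamma<1$, it nearly squares the number of examples that an efficient learner needs.

Two questions remain. For a constant number of operators and an adversary who chooses the hidden bit, Theorem 2 uses $O(n^3\log n)$ examples, against a conditional lower bound of $n^{2-o(1)}$. We do not know whether the freedom to choose the bit really increases the cost. We also do not know whether the lower bound can be based on LPN with a constant noise rate.

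## Notes

1. Uniform invertible matrices and bits of bias $\rho$ can be sampled in polynomial time with exponentially small statistical error, which we ignore.
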